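# Loss of Relaxation in Semi-Discrete Parabolic Relaxed Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Checkerboard controls, Discretization, Goh condition, Relaxed controls, Semilinear parabolic equations

**AMS:** 49M25, 49J45, 49K20, 65M60

## Abstract

When a relaxed parabolic control problem is discretized in space with continuous piecewise linear states and piecewise constant relaxed controls, the discrete optimal controls converge weakly\* along subsequences. We ask whether they are still relaxed when their limit is. We treat semilinear problems in dimension $d\le3$ with smooth data, two control values, no state constraints, and no coupling of the control with the state gradient. On quasi-uniform meshes, wherever an explicit Wronskian of the limit is nonzero, locally optimal discrete controls are asymptotically classical on a fixed fraction of the volume, and on all of it if $d=1$. If the limit is not classical there, the control probabilities cannot converge strongly. We then study a strictly convex one-dimensional problem whose solution is the constant probability $1/2$. On uniform meshes its discrete optimal value is $-\kappa h^4+\Theta(h^{14/3})$, with an explicit $\kappa>0$. Every discrete optimal control is a checkerboard with, on average, an order of $h^{-1/3}$ defects, and it oscillates on the time scale $h^{7/3}$.

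## 1. Introduction

Nonconvex control problems often have no solution because minimizing sequences oscillate. Relaxed controls (Warga [1], Roubíček [2]) replace the oscillations by probability measures, and one reason to discretize the relaxed problem is to compute these probabilities without resolving the oscillations. For semilinear parabolic equations this was done by Chryssoverghi and Bacopoulos [3] and by Kokkinis [4]. In [4] the state equation is discretized in space by the Galerkin method, and discrete optimality and extremality are shown to pass to weak\* limits. The examples there have two control values, and the computed probability of one of them is plotted.

Weak\* convergence does not say that such a plot approaches the optimal probability. If the limit is bang-bang, the convergence is automatically strong, and rates are known for elliptic problems (Casas, Wachsmuth and Wachsmuth [5], Jork [6]). The case for which relaxation was introduced is the opposite one. In this paper we ask: *if the optimal control is not classical, are the optimal controls of the discrete relaxed problem non-classical too, and do their probabilities converge strongly?*

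Under an explicit nondegeneracy condition, strong convergence fails. Control actions on disjoint sets commute in the differential equation, but the Galerkin projection makes them fail to commute. A discrete optimal control can therefore gain by oscillating in time. For problems with two control values and no state constraints, under the assumptions of Section 2, the contributions are the following.

(i) For a class of one-dimensional problems, on every mesh, a locally optimal discrete control is non-classical on at most one element at almost every time (Theorem 3.4).

(ii) For $d\le3$ and quasi-uniform meshes, strong convergence fails whenever the limit is non-classical on a set of positive measure where the Wronskian (2.3) is nonzero (Theorem 4.1).

(iii) For a convex one-dimensional model on uniform meshes, the spurious oscillations obey a scaling law with matching upper and lower bounds (Theorem 5.1).

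The starting point is the necessary condition of Goh [7], extended to control constraints by Frankowska and Tonon [8]. Chitour, Jean and Trélat [9] show that generic control-affine systems with several inputs have no minimizing singular trajectories. That result does not apply to the special systems produced by a mesh, and it gives nothing uniform in $h$. Static checkerboards are well known in topology optimization (Díaz and Sigmund [10], Jog and Haber [11]), and spurious numerical waves in the control of wave equations (Zuazua [12]). Local minima induced by quadrature are studied by Autran [13]. The balance that gives our exponents is the one found by Müller [14] for singularly perturbed variational problems. Here the mesh itself supplies the interfacial energy. We know of no earlier result of the types (i)–(iii).

Section 2 states the continuous problem and Section 3 studies the discrete one on a fixed mesh. Section 4 treats the limit $h\to0$. The scaling law is proved in Section 5, and Section 6 contains two examples.

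## 2. The continuous optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded $C^1$ domain, $Q=\Omega\times(0,T)$ and $V=H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

The control set is $U=\{-1,1\}$. A relaxed control $r$ is determined by its mean
$$u(x,t)=2\,r(x,t)\{1\}-1\in[-1,1],$$
and we call $u$ the control. It is *classical* where $|u|=1$. Convergence of relaxed controls is weak\* convergence of $u$ in $L^\infty(Q)$. Every function on $U$ is affine, so the relaxed state equation has the form
$$\langle y_t,v\rangle+a(y,v)=\big(f_0(\cdot,t,y)+uf_1(\cdot,t,y),v\big)\quad\forall v\in V,\qquad y(0)=y^0\in V. \tag{2.1}$$
We minimize
$$J(u)=\int_Q\big[g_0(x,t,y,\nabla y)+u\,g_1(x,t,y)\big]\,dx\,dt .$$
This is the problem of [4] without state constraints and with $g_1$ independent of $\nabla y$. We make the following assumptions.

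**(H1)** $a(y,v)=\int_\Omega\sum a_{ij}\partial_iy\,\partial_jv\,dx$, with uniformly elliptic coefficients in $L^\infty(\Omega)$.

**(H2)** The functions $f_0,f_1,g_0,g_1$ and their first derivatives in the state variables $(y,\bar y)$, where $\bar y$ stands for $\nabla y$, are continuous for $(x,t)\in\bar Q$ and all $(y,\bar y)$. These derivatives are Lipschitz in $(y,\bar y)$, uniformly in $(x,t)$, and $\partial_yf_0,\partial_yf_1$ are bounded.

**(H3)** For each $t$, the functions $f_1,g_1$ are $C^2$ on $\bar\Omega\times\mathbb R$, and $\nabla_x\partial_yf_1$, $\nabla_x\partial_yg_1$ are bounded.

The adjoint state solves $z(T)=0$ and
$$-\langle z_t,v\rangle+a(v,z)=\big(z\,\partial_y(f_0+uf_1)+\partial_y(g_0+ug_1),v\big)+(\partial_{\bar y}g_0,\nabla v)\quad\forall v\in V. \tag{2.2}$$
Along $(y,z)$ we define functions of $(x,t)$ by
$$\alpha=f_1,\qquad\beta=z\,\partial_yf_1+\partial_yg_1,\qquad W=\alpha\nabla\beta-\beta\nabla\alpha, \tag{2.3}$$
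where $\nabla$ is the total spatial gradient.

**Remark 2.1.** If $u$ is optimal, the minimum principle gives $zf_1+g_1=0$ a.e. on $\{|u|<1\}$. The gradient of this function then also vanishes a.e. on that set. Hence, on the part of the set where $f_1\ne0$,
$$W=f_1^2\,\nabla\big[\partial_y(g_1/f_1)(x,t,y(x,t))\big].$$
For instance, $f_1=1$ and $g_1=y^2$ give $W=2\nabla y$.

## 3. The semi-discrete optimal control problem

As in [4], let $\Omega^n\subset\Omega$ be polyhedral domains whose boundaries are at distance $o(h)$ from $\partial\Omega$, with $\Omega^n=\Omega$ if $d=1$. They carry conforming simplicial meshes $\{E_i\}_{i=1}^M$ of size $h=h^n\to0$. Unless stated otherwise, the meshes are regular and quasi-uniform.

Let $V^n\subset V$ be the continuous piecewise affine functions vanishing outside $\Omega^n$. Let $\varphi_k$ be the hat functions, $P$ the $L^2$-projection onto $V^n$, and $\chi_i$ the characteristic function of $E_i$. A discrete control is $u=\sum_iu_i(t)\chi_i$ with measurable $u_i:(0,T)\to[-1,1]$. Its value outside $\Omega^n$ is fixed and plays no role.

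The discrete state and adjoint $y^n,z^n$ solve (2.1), (2.2) in $V^n$, with $y^n(0)$ the $H^1$-projection of $y^0$. They define $J^n$, $\alpha^n$ and $\beta^n$. A *local minimizer* is a discrete control that minimizes $J^n$ in some $L^\infty$-neighborhood. This includes all global minimizers.

**Proposition 3.1** ([4], Theorems 2.3, 3.2, 4.3 and Lemmas 4.2, 4.4). *The continuous and discrete problems have solutions, and weak\* accumulation points of discrete optimal controls are optimal. If discrete controls $u^n$ converge weakly\* to $u$, then $y^n\to y$ and $z^n\to z$ strongly in $L^2(0,T;V)$.*

For $\alpha,\beta\in L^2(\Omega)$ put
$$G_{ij}(\beta,\alpha)=(\beta\chi_i,P(\alpha\chi_j))-(\beta\chi_j,P(\alpha\chi_i)),$$
and let $D_{ij}\in\mathbb R^d$ have the components $G_{ij}(x_l,1)$, $l=1,\dots,d$. The form $G_{ij}$ is antisymmetric in $(\beta,\alpha)$. It would vanish if $P$ were the identity.

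The next lemma is Goh's condition [7, 8]. We prove it under our assumptions.

**Lemma 3.2.** *Let $u$ be a local minimizer of $J^n$, on any mesh. Then $G_{ij}(\beta^n(t),\alpha^n(t))=0$ for almost every $t$ at which $|u_i(t)|<1$ and $|u_j(t)|<1$.*

*Proof.* We drop the index $n$; constants may depend on the mesh. Let $u+v$ be a discrete control with state $y+\eta$. Then $\eta'=P(\alpha v)+O(\|\eta\|)$ and $\eta(0)=0$. The adjoint equation and Taylor's formula give
$$J(u+v)-J(u)=\int_0^T\sum_kv_k\big[S_k+(\beta\chi_k,\eta)\big]dt+O\Big(\int_0^T\|\eta\|^2dt\Big), \tag{3.1}$$
where $S_k=(zf_1+g_1,\chi_k)$. The first-order term shows that $S_k=0$ a.e. on $\{|u_k|<1\}$.

Fix $i\ne j$ and a small $\delta>0$. Let $t_0<T$ be a density point of $I=\{t:|u_i|,|u_j|\le1-\delta\}$, and put $\phi=2\pi(t-t_0)/\tau$. On $(t_0,t_0+\tau)$ take
$$v_i=\delta\,1_I\cos\phi,\qquad v_j=\pm\delta\,1_I\sin\phi,$$
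and take $v=0$ otherwise. With $X_k=P(\alpha(t_0)\chi_k)$, we have on this interval
$$\eta=\frac{\delta\tau}{2\pi}\big[X_i\sin\phi\pm X_j(1-\cos\phi)\big]+o(\tau).$$
Hence $\eta=o(\tau)$ on $[t_0+\tau,T]$, and the remainder in (3.1) is $o(\tau^2)$. Integration gives
$$0\le J(u+v)-J(u)=\mp\frac{\delta^2\tau^2}{4\pi}G_{ij}(\beta(t_0),\alpha(t_0))+o(\tau^2).$$
Both signs are allowed, so $G_{ij}=0$ at $t_0$. Now let $\delta\to0$ along a sequence. □

It remains to show that the $D_{ij}$ do not vanish.

**Lemma 3.3.** *Let $d=1$ and $E_i=[x_{i-1},x_i]$. On every mesh, $D_{ij}\ne0$ for all $i<j$. On quasi-uniform meshes, $|D_{ij}|\ge c^{\,j-i}h^2$, where $c>0$ depends only on the mesh constant.*

*Proof.* Put $h_i=|E_i|$. The mass matrix $\mathsf M$ is symmetric and tridiagonal, so $(\mathsf M^{-1})_{kl}=L_kR_l$ for $k\le l$. Here $L$ and $R$ are suitably normalized solutions of
$$h_kw_{k-1}+2(h_k+h_{k+1})w_k+h_{k+1}w_{k+1}=0$$
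with $L_0=0$ and $R_M=0$. Regard them as piecewise affine functions. If $f$ is supported in $E_i$ and $g$ in $E_j$, with $i<j$, then $(f,Pg)=(f,L)(g,R)$.

The ratios $\rho_k=-L_{k-1}/L_k$ satisfy
$$\rho_1=0,\qquad 1/\rho_{k+1}=2+(2-\rho_k)h_k/h_{k+1},$$
so $0\le\rho_k<\frac12$. Direct integration gives
$$(\chi_i,L)=\tfrac12L_ih_i(1-\rho_i)\ne0,\qquad \xi_i:=\frac{(x\chi_i,L)}{(\chi_i,L)}=x_i-\frac{h_i(1-2\rho_i)}{3(1-\rho_i)}<x_i .$$
By symmetry, $(\chi_j,R)\ne0$ and $\xi_j':=(x\chi_j,R)/(\chi_j,R)>x_{j-1}$. Therefore
$$D_{ij}=(\chi_i,L)(\chi_j,R)(\xi_i-\xi_j')\ne0 .$$

On quasi-uniform meshes, $\rho_k$ stays away from $0$ and $\frac12$ for $k\ge2$. Thus $\xi'_j-\xi_i\ge ch$. Moreover,
$$|L_iR_{j-1}|=\rho_{i+1}\cdots\rho_{j-1}(\mathsf M^{-1})_{j-1,j-1},\qquad(\mathsf M^{-1})_{kk}\ge1/\mathsf M_{kk}\ge1/h .$$
These bounds give the estimate. □

**Theorem 3.4.** *Let $d=1$ and $f_1=1$. Suppose that $\partial_yg_1$ is independent of $y$ and affine in $x$, with nonzero slope for almost every $t$. Then, on every mesh, every local minimizer of $J^n$ is non-classical on at most one element at almost every time.*

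*Proof.* Here $G_{ij}(\beta^n,\alpha^n)$ is the slope times $D_{ij}$. Apply Lemmas 3.2 and 3.3. □

In higher dimensions there is no such formula for $\mathsf M^{-1}$, and we use a rigidity argument.

**Lemma 3.5.** *Let $d\ge2$. There are $K,c>0$, depending only on $d$ and the mesh constants, with the following property. For every cube $B\subset\Omega^n$ of side $Kh$ and every $\xi\in\mathbb R^d$, there are elements $E_i,E_j\subset B$ with $|\xi\cdot D_{ij}|\ge c\,h^{d+1}|\xi|$.*

*Proof.* Suppose that the property fails with $K=\nu$ and $c=1/\nu$ for every $\nu\in\mathbb N$, for some mesh, cube and unit vector $\xi_\nu$. The vectors $D_{ij}$ are translation invariant and scale like $h^{d+1}$. We may therefore take $h=1$ and center the cubes at the origin.

Along a subsequence, $\xi_\nu\to\xi$ and the meshes converge to a conforming regular triangulation of $\mathbb R^d$. This means that on each bounded set the incidences are eventually constant and the vertices converge. Let $\ell(x)=\xi\cdot x$, and let $\ell_E$ be its value at the barycenter of an element $E$ of the limit mesh. Let $Z$ be the space of finitely supported families $(\mu_E)$ such that
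$$\sum_{E\ni k}\mu_E=0\quad\text{for every vertex }k.$$

*Step 1: if $(\mu_E)\in Z$, then $(\ell_E\mu_E)\in Z$.* On the $\nu$-th mesh put $w_\nu=\sum\mu_E\chi_E/|E|$. This function is orthogonal to all hat functions, so $Pw_\nu=0$. The functions $\psi_\nu=P((\xi_\nu\cdot x)w_\nu)$ are bounded in $L^2$, and for each fixed element $E_i$,
$$(\psi_\nu,\chi_i)=-\sum_j\frac{\mu_{E_j}}{|E_j|}\,\xi_\nu\cdot D_{ij}\longrightarrow0 .$$
A subsequence converges locally to a continuous piecewise affine $\psi\in L^2(\mathbb R^d)$ whose vertex values sum to zero on every element. Two elements with a common facet then carry the same $d+1$ values, and hence so do all elements. Since $\psi\in L^2$, we get $\psi=0$.

Consequently $(\ell w,\varphi_k)=0$ for every $k$, where $w$ is the limit of $w_\nu$. For a vertex $k$ of $E$, located at $x_k$,
$$\int_E\ell\varphi_k\,dx=|E|\,\frac{(d+1)\ell_E+\ell(x_k)}{(d+1)(d+2)}.$$
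It follows that $\sum_{E\ni k}\ell_E\mu_E=0$.

*Step 2.* Fix a vertex $v$. By Step 1, the functional $\mu\mapsto\sum_{E\ni v}\ell_E\mu_E$ vanishes on $Z$. It therefore factors through the vertex sums that define $Z$. In other words, there is a function $\psi^v$ on the vertices with
$$\sum_{k\in E}\psi^v(k)=\ell_E\,1_{\{v\in E\}}\quad\text{for all }E. \tag{3.2}$$

Call $v$ *level* if $\ell_E$ is the same for all $E\ni v$. Every sufficiently large ball contains a vertex that is not level, since otherwise $\ell_E$ would be constant along a long chain of elements in the direction $\xi$. Choose non-level vertices $v_0,\dots,v_d$ at mutual distances greater than $4$, and an element $E_0$ containing none of them. The values of each $\psi^{v_j}$ on $E_0$ sum to zero, so they lie in a space of dimension $d$. Hence a nontrivial combination $\psi=\sum t_j\psi^{v_j}$ vanishes at all vertices of $E_0$.

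The star of $v_j$, that is, the union of the elements containing $v_j$, is star-shaped and lies in the closed unit ball about $v_j$. Since $d\ge2$, the complement of these stars is connected, and it remains so when the faces of dimension $d-2$ are removed. Thus every element outside the stars is joined to $E_0$ by a chain of such elements with common facets. By (3.2), the vanishing of $\psi$ propagates along the chain.

Every vertex other than $v_0,\dots,v_d$ belongs to an element outside the stars, so $\psi$ vanishes there. Now (3.2) gives $\psi(v_j)=t_j\ell_E$ for all $E\ni v_j$. So $v_j$ is level whenever $t_j\ne0$, a contradiction. □

## 4. Behavior in the limit

**Theorem 4.1.** *Assume (H1)–(H3) and quasi-uniform meshes. Let $u^n$ be local minimizers of $J^n$ that converge weakly\* to $u$, and let $W$ be given by (2.3) for $u$. There is $\vartheta\in(0,1]$, depending only on $d$ and the mesh constants, such that*
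$$\liminf_{n\to\infty}\big|O\cap\{|u^n|=1\}\big|\ge\vartheta\,|O|\quad\text{for every measurable }O\subset\{W\ne0\}. \tag{4.1}$$
*In particular, if $\{W\ne0,\ |u|<1\}$ has positive measure, no subsequence of $(u^n)$ converges in $L^1(Q)$. If $d=1$, then $\vartheta=1$ and*
$$\int_O|u^n-u|^2\,dx\,dt\longrightarrow\int_O(1-u^2)\,dx\,dt .$$

*Proof.* Pass to a subsequence that realizes the lower limit. By Proposition 3.1 we may assume that $y^n(t)\to y(t)$ and $z^n(t)\to z(t)$ in $V$ for almost every $t$. Fix such a $t$ at which Lemma 3.2 holds for all $n,i,j$. The chain rule, (H2), (H3) and $V\subset L^6(\Omega)$ give
$$\alpha^n\to\alpha,\qquad\beta^n\to\beta\qquad\text{in }W^{1,3/2}(\Omega).$$

If $d\ge2$, take $K$ from Lemma 3.5. If $d=1$, take any $K>3$. Consider the cubes $B\subset\Omega^n$ of a grid of side $Kh$. Write $[\,\cdot\,]$ for the mean over $B$ and $\langle\phi\rangle=[\,|\phi|^{3/2}]^{2/3}$. Put
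$$\xi^n=[\alpha^n][\nabla\beta^n]-[\beta^n][\nabla\alpha^n],$$
$$e^n=|[\alpha^n]|\,\langle\nabla\beta^n-[\nabla\beta^n]\rangle+|[\beta^n]|\,\langle\nabla\alpha^n-[\nabla\alpha^n]\rangle+h\langle\nabla\alpha^n\rangle\langle\nabla\beta^n\rangle .$$
As step functions on $\Omega$, $\xi^n\to W(t)$ and $e^n\to0$ in measure.

Let $E_i,E_j\subset B$. With $\tilde\alpha=\alpha^n-[\alpha^n]$ and $\tilde\beta=\beta^n-[\beta^n]$, antisymmetry gives
$$G_{ij}(\beta^n,\alpha^n)=[\alpha^n]G_{ij}(\tilde\beta,1)-[\beta^n]G_{ij}(\tilde\alpha,1)+G_{ij}(\tilde\beta,\tilde\alpha).$$
We have $|G_{ij}(\phi,\psi)|\le2\|\phi\|_{L^2(B)}\|\psi\|_{L^2(B)}$. Apply the Sobolev–Poincaré inequality to $\tilde\alpha$ and $\tilde\beta$, and to these functions minus the linear functions with the same mean gradients. This yields
$$|G_{ij}(\beta^n,\alpha^n)-\xi^n\cdot D_{ij}|\le C_Kh^{d+1}e^n .$$

Let $c_K$ be the constant of Lemma 3.5 if $d\geq2$. If $d=1$, let it be the lower bound from Lemma 3.3 for $h^{-2}|D_{ij}|$ over distinct elements in a common cube. Call $B$ *good* if $C_Ke^n<c_K|\xi^n|$. The part of $\{W(t)\ne0\}$ not covered by good cubes has measure tending to zero.

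If $d\ge2$, a good cube contains a pair with $G_{ij}\ne0$. By Lemma 3.2, $u^n(t)$ is classical on one element of the pair, and hence on a fixed fraction $\vartheta$ of the cube. If $d=1$, then $G_{ij}\ne0$ for all distinct elements in a good cube, so $u^n(t)$ is classical on a fraction at least $1-3/K$ of it.

Let $O_t$ be the section of $O$ at time $t$. Since $[1_{O_t}]\to1_{O_t}$ in $L^1(\Omega)$, the same fractions hold asymptotically in $O_t$. Fatou's lemma gives (4.1), where for $d=1$ we let $K\to\infty$.

For the second assertion, apply (4.1) to $O=\{W\ne0,\ |u|\le1-\delta\}$. It gives $\liminf\|u^n-u\|_{L^1(Q)}\ge\delta\vartheta|O|$, which is positive for small $\delta$. For the last assertion, expand the square and use $\int_O(u^n)^2\to|O|$. □

The theorem applies even to convex problems. Let $\Omega\subset\{x_1>0\}$ and $\varepsilon>0$, and consider
$$\text{minimize }J(u)=\int_Q\big(|\nabla y|^2+\varepsilon x_1yu\big)\,dx\,dt,\qquad y_t-\Delta y=u,\quad y|_{\partial\Omega}=0,\quad y(0)=0. \tag{4.2}$$

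**Corollary 4.2.** *The functional in (4.2) is strictly convex, and its only minimizer is $u=0$, that is, $r=\frac12(\delta_{-1}+\delta_1)$. For every $\varepsilon>0$, every $d\le3$ and every quasi-uniform sequence of meshes, the discrete optimal controls converge to $0$ weakly\*, and no subsequence converges in $L^1(Q)$.*

*Proof.* Testing the equation with $x_1y$ gives
$$J(u)=\int_Q(1+\varepsilon x_1)|\nabla y|^2\,dx\,dt+\frac\varepsilon2\int_\Omega x_1y(T)^2\,dx .$$
Also $W=(\varepsilon,0,\dots,0)$. Apply Proposition 3.1 and Theorem 4.1. □

## 5. The scale of the oscillations

We now take (4.2) on $\Omega=(0,1)$ with the uniform mesh $x_k=kh$, $h=1/M$. In this section $c,C>0$ depend only on $\varepsilon$ and $T$, and $h$ is sufficiently small. For a discrete control $u$ define
$$N(t)=\#\{k:u_{k+1}(t)\ne-u_k(t)\},$$
$$\omega(\tau)=\sup_{0<\tau'\le\tau}\int_0^{T-\tau'}\!\!\int_0^1|u(x,t+\tau')-u(x,t)|\,dx\,dt .$$
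Thus $N$ counts the defects of the checkerboard pattern, and $\omega$ is the modulus of continuity in time.

**Theorem 5.1.** *Let $\kappa=\varepsilon T\log(1+\varepsilon)/144$. For problem (4.2) on a uniform mesh of $(0,1)$ with $h$ sufficiently small,*
$$c\,h^{14/3}\le\min J^n+\kappa h^4\le C\,h^{14/3}. \tag{5.1}$$
*Every global minimizer of $J^n$ is classical on all elements but at most one, at almost every time. It satisfies*
$$c\,h^{-1/3}\le\int_0^TN(t)\,dt\le C\,h^{-1/3}, \tag{5.2}$$
$$\omega(\tau)\le C\big(h^{1/3}+\tau h^{-7/3}\big)\ \ (0<\tau<T),\qquad\omega(Ch^{7/3})\ge c. \tag{5.3}$$
*In particular, the total variations of the functions $u_i$, averaged over the elements, are at least $c\,h^{-7/3}$.*

The proof needs three lemmas. We write $y$ for the discrete state and put
$$b_k=\tfrac12(u_k+u_{k+1}),\qquad p=h^{-2}y_x .$$
We also define piecewise constant functions by
$$\gamma_i=1+\varepsilon(x_i-h/2),\qquad\sigma=\frac{\varepsilon}{12\gamma},\qquad\rho=\gamma\sigma^2 .$$
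For vectors we use the norm $|b|_h^2=h\sum b_k^2$. Let $\mathsf m$ and $\mathsf k$ be the tridiagonal matrices with stencils $\frac16(1,4,1)$ and $(-1,2,-1)$. In nodal values the state equation reads
$$\mathsf m y'+h^{-2}\mathsf k y=b,\qquad y(0)=0. \tag{5.4}$$
Finally, set
$$\mathcal E(u)=h^{-4}J^n(u)+\kappa,\qquad\mathcal D(u)=\int_0^T\Big(\|p-\sigma u\|^2+\int_0^1(1-u^2)\,dx+|b|_h^2\Big)dt .$$

**Lemma 5.2.** *For every discrete control,*
$$c\,\mathcal D-Ch\le\mathcal E\le C\big(\mathcal D+h+h^{-4}\|y(T)\|^2\big).$$

*Proof.* The nodal interpolant of $xy$ is $xy+\zeta y_x$, where $\zeta=(x-x_{i-1})(x_i-x)$ on $E_i$. The function $\zeta$ is symmetric on $E_i$ and has mean $h^2/6$. Testing the state equation with this interpolant gives the exact identity
$$(u,xy)=\frac12\frac{d}{dt}\int_0^1xy^2\,dx+\int_0^1xy_x^2\,dx-\frac{h^2}6(u-y',y_x).$$
Let $f=y'$, and let $\bar f$ be its elementwise mean. Complete the square and use $T\int_0^1\rho\,dx=\kappa+O(h^2)$. We obtain
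$$\mathcal E=\frac{\varepsilon}{2h^4}\int_0^1xy(T)^2dx+\int_Q\Big[\gamma(p-\sigma u+\sigma\bar f)^2+\rho(1-u^2)+2\rho uf-\rho\bar f^{\,2}\Big]dx\,dt+O(h^2). \tag{5.5}$$

The inverse inequality gives $\|f-Pu\|\le Ch\|p\|$. Let $\psi\in V^n$ have the nodal values $\rho_kf(x_k)$. Then $\|\psi-\rho f\|\le Ch\|f\|$ and $\|\psi_x\|\le Ch^{-1}\|f\|$. Testing the state equation with $\psi$ yields
$$(\rho u,f)=(\rho f,f)+O\big(h(1+\|p\|^2)\big).$$
Since $0\le(\rho\bar f,\bar f)\le(\rho f,f)$, the spatial integral of the last two terms in the bracket of (5.5) lies between $(\rho f,f)$ and $2(\rho f,f)$, up to the same error.

Up to that error, the spatial integral of the whole bracket is therefore bounded above and below by constant multiples of
$$\|p-\sigma u\|^2+\int_0^1(1-u^2)\,dx+\|f\|^2 .$$
To conclude, use $|b|_h^2\le\|Pu\|^2\le3|b|_h^2$ and $\|p\|^2\le C(1+\|p-\sigma u\|^2)$. □

The upper bound comes from a checkerboard whose defects travel across the interval.

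**Lemma 5.3.** *There is a classical discrete control with $\mathcal E\le Ch^{2/3}$.*

*Proof.* Put $s=t/h^2$, and let $Y$ be the vector of nodal values of $h^{-3}y$. Then
$$\mathsf m Y_s+\mathsf kY=b/h,\qquad p_i=Y_i-Y_{i-1},\qquad Y_0=Y_M=0 .$$
Let $\ell=h^{1/3}$ and $S(s)=\operatorname{sign}\sin(2\pi s/\ell)$. Define $\theta_1=0$, $\theta_{i+1}=\theta_i+h\sigma_i/3$, and
$$u_i=(-1)^iS(s-\theta_i),\qquad B_k=\frac{(-1)^k}{2h}\int_{\theta_k}^{\theta_{k+1}}S(s-\theta)\,d\theta .$$
Then $\partial_sB=b/h$ and $|B_k|\le C$. For almost every $s$, we have $b_k\ne0$ for at most $C/\ell$ indices, and $B_k=\sigma_ku_k/6$ for all the others. In particular $|b|_h^2\le Ch/\ell$.

Each $B_k$ is $\ell$-periodic with mean zero, so $\hat B(s)=\int_0^sB$ satisfies $|\hat B|_h\le C\ell$. The matrix $\Lambda=\mathsf k\mathsf m^{-1}$ is symmetric, with spectrum in $(0,12)$. The vector $Z=\mathsf mY-B+\Lambda\hat B$ solves
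$$Z_s+\Lambda Z=\Lambda^2\hat B,\qquad Z(0)=-B(0).$$
Since $\|\Lambda^2e^{-s\Lambda}\|\le\min(144,s^{-2})$ is integrable, Duhamel's formula gives
$$Y=\mathsf m^{-1}B+Y^{\rm tr}+O(\ell),\qquad Y^{\rm tr}=-\mathsf m^{-1}e^{-s\Lambda}B(0),$$
in the norm $|\cdot|_h$, uniformly in $s$. Thus $\|y(T)\|\le Ch^3$. The energy identity for $Y^{\rm tr}$ gives
$$\int_0^\infty h\sum_i(Y^{\rm tr}_i-Y^{\rm tr}_{i-1})^2\,ds\le C,$$
so this term contributes $O(h^2)$ to $\mathcal D$.

With $B_0=B_M=0$,
$$(B-3\mathsf mB)_k=-\tfrac12(B_{k-1}+2B_k+B_{k+1}).$$
Apart from $C/\ell$ indices, this quantity is $O(h)$, and $3(B_i-B_{i-1})=\sigma_iu_i+O(h)$. At the exceptional indices all terms are bounded. Hence $|\mathsf m^{-1}B-3B|_h^2\le Ch/\ell$ and
$$\mathcal D\le C(\ell^2+h/\ell+h^2)\le Ch^{2/3}.$$
Lemma 5.2 completes the proof. □

The next lemma says that a control with small $\mathcal D$ must change rapidly in time, and that it needs many defects to do so.

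**Lemma 5.4.** *For any discrete control, let $\delta=\mathcal D^{1/2}+h$ and $\bar N=\int_0^T\sum_k|b_k|\,dt$. Then*
$$\bar N\le C\mathcal D/h, \tag{5.6}$$
$$\omega(\tau)\le C\big[\delta+\tau h^{-2}(1+\delta+\bar N)\big]\qquad(0<\tau<T), \tag{5.7}$$
$$1\le C_0\big[\delta h^2/\tau+\omega(\tau)\big]\qquad(0<\tau\le h^2), \tag{5.8}$$
*where $C_0$ depends only on $\varepsilon$ and $T$.*

*Proof.* Considering separately $u_ku_{k+1}\le0$ and $u_ku_{k+1}>0$, we find
$$|b_k|\le b_k^2+(1-u_k^2)+(1-u_{k+1}^2).$$
This proves (5.6).

Subtract consecutive rows of (5.4). For $2\le i\le M-1$ we get
$$h^2(\mathsf mp)_i'+(\mathsf kp)_i=\frac{b_i-b_{i-1}}h=\frac{u_{i+1}-u_{i-1}}{2h}. \tag{5.9}$$
Since $u_{i-1}=2b_{i-1}-u_i$ and $u_{i+1}=2b_i-u_i$, we can write
$$(\mathsf mp)_i=\tfrac13\sigma_iu_i+R^1_i,\qquad(\mathsf kp)_i=4\sigma_iu_i+R_i^2,$$
where $R^1$ and $R^2$ have $L^2(Q)$-norm at most $C\delta$.

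By (5.9), the $L^1(Q)$-norm of $(\mathsf mp)'$ is at most $Ch^{-2}(1+\delta+\bar N)$. The two end elements contribute at most $Ch$ to $\omega$. This proves (5.7).

For (5.8) we may assume $\delta\le1$. Let a bar over $u$ or $b$ denote the mean over $(t,t+\tau)$, for $0<t<T-\tau$. Averaging (5.9) gives
$$\tfrac13h^2\sigma_i\bar u_i'+4\sigma_i\bar u_i=\frac{\bar u_{i+1}-\bar u_{i-1}}{2h}+R_i,\qquad\|R\|_{L^2}\le C\delta h^2/\tau .$$
Multiply by $h\,w_i\bar u_i$, where $w_i=(i-1)(M-i)h^2$, sum over $i$ and integrate in time. The first term contributes $O(h^2)$. Since $w_1=w_M=0$,
$$\sum_iw_i\bar u_i(\bar u_{i+1}-\bar u_{i-1})=\sum_{i=1}^{M-1}(w_i-w_{i+1})(1+\bar u_i\bar u_{i+1}).$$
Here $|w_i-w_{i+1}|\le h$ and $1+\bar u_i\bar u_{i+1}=1-\bar u_i^2+2\bar u_i\bar b_i$. With $A=\int_0^{T-\tau}h\sum_i(1-\bar u_i^2)\,dt$, we obtain
$$c-CA\le4\int_0^{T-\tau}h\sum_iw_i\sigma_i\bar u_i^2\,dt\le C\big(A+\delta h^2/\tau\big).$$
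Finally, $A\le\mathcal D+2\omega(\tau)$ and $\mathcal D\le\delta$. This proves (5.8). □

*Proof of Theorem 5.1.* Let $u$ be a global minimizer. Lemmas 5.2 and 5.3 give the upper bound in (5.1) and $\delta\le Ch^{1/3}$.

Take $\tau=2C_0\delta h^2$, which is at most $h^2$ for small $h$. By (5.8), $\omega(\tau)\ge1/(2C_0)$. This is the second part of (5.3). Inserting it in (5.7) gives $\delta\bar N\ge c$. With (5.6),
$$c/\delta\le\bar N\le C\delta^2/h .$$
Hence $\delta\ge ch^{1/3}$ and $\mathcal D\ge ch^{2/3}$, and Lemma 5.2 yields the lower bound in (5.1). The same inequalities show that $\bar N$ has exact order $h^{-1/3}$. Then (5.7) gives the first part of (5.3).

By Theorem 3.4, at most one element is non-classical at almost every time. So $|N(t)-\sum_k|b_k||\le2$, and (5.2) follows. The last assertion follows from $\omega(\tau)\le\tau h\sum_i\operatorname{Var}(u_i)$. □

## 6. Examples

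**Example 6.1** (the conditional descent method). In the examples of [4] the algorithm starts from the control that gives equal weight to both values. For (4.2) this is $u=0$, the exact solution of the continuous problem. Its discrete state and adjoint vanish, so it is a discrete extremal and the method does not move. Yet for $d=1$ and $M\ge2$, Theorem 3.4 shows that it is not even a local minimizer of $J^n$. Thus the convexity hypothesis in the sufficient condition [4, Theorem 3.4(ii)] fails on every such mesh, although $J$ is strictly convex.

In Example 6.1 of [4], the control cost vanishes on $U$ and the optimal adjoint is zero. Hence $W=0$ there, and Theorem 4.1 does not apply.

**Example 6.2** (a scheme without the defect). On the uniform mesh, discretize (4.2) with lumped masses and one control per interior node:
$$y'+h^{-2}\mathsf ky=u,\qquad J^n_{\rm lump}(u)=\int_0^T\Big(\|y_x\|^2+\varepsilon h\sum_kx_ky_ku_k\Big)dt .$$
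Summation by parts gives
$$J^n_{\rm lump}(u)=\int_Q(1+\varepsilon x)y_x^2\,dx\,dt+\frac{\varepsilon h}2\sum_kx_ky_k(T)^2 .$$
The only minimizer is the exact one, $u=0$. The oscillations of Theorem 5.1 are therefore caused by the scheme.

## 7. Conclusion

For the problems considered here, Galerkin semi-discretization with piecewise constant controls brings back the oscillations that relaxation was meant to remove, wherever $W\ne0$. The optimal probabilities are then recovered only as weak limits. In the one-dimensional model the gain is only of order $h^4$, but the control error is of order one. The time scale $h^{7/3}$ is shorter than the fastest diffusive scale $h^2$ of the mesh.

We have not treated state constraints, larger control sets or time discretization, and the scaling law is proved only for (4.2) on uniform one-dimensional meshes. We do not know whether $\vartheta=1$ in Theorem 4.1 for $d=2,3$.
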